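\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tO}{\widetilde{O}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Shared Optimism Learns the Team Optimum in Polynomial Time under Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimism is the usual remedy when cooperating learners settle on a poor equilibrium, and it has recently been formalized as risk seeking. In general games, however, reaching the team optimum takes exponentially many samples in the number of agents. We show that optimism about how the agents' actions are \emph{correlated} removes this cost in cooperative Markov games with complementarities, meaning that rewards and transitions are supermodular in the joint action and monotone in the state. The mechanism adds one shared random number to every agent's logits. The resulting actor-critic, in which no agent sees another's action, has regret $\tO(m\,n^{2/3}S^{1/3}H^{10/3}K^{2/3})$ against the globally optimal joint policy, for $n$ agents with $m+1$ actions each, $S$ states, horizon $H$ and $K$ episodes. A coordinated variant has regret of order $\sqrt K$, again with polynomial factors. Two lower bounds mark the limits. No larger reward class with natural closure properties can be learned with polynomially many samples. Moreover, if only the optimal $Q$-function is supermodular, exponentially many samples are necessary, even with a simulator and polynomially many states.
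\end{abstract}

\section{Introduction}
A team can be stuck at a joint action that no member can improve alone, although a simultaneous change would benefit everyone. In multi-agent reinforcement learning (MARL), the drift of independent learners toward such actions is called relative overgeneralization. Optimistic updates have long been used against it \cite{lauer,matignon,zhao}. Zhang, Li, Ozdaglar, Shamma and Zardini \cite{source} gave these updates a foundation by identifying optimism with a risk-seeking convex risk measure. They derived a policy-gradient theorem and, for entropic risk and deterministic transitions, a decentralized algorithm. They left other risk measures and sample-complexity guarantees open. Risk seeking has since also been used to reach better local optima in decentralized planning \cite{sinha}.

Existing guarantees are mostly of two kinds. Those that scale well with the number of agents lead to an equilibrium \cite{leonardos,vlearning,mao}, which may be the very outcome that optimism is meant to avoid. Those that lead to the team optimum are asymptotic \cite{yongacoglu,bql} or pay for the number of joint actions, as in the recent regret bounds of \cite{xu}. This price is unavoidable without structure, since a reward can be hidden at one joint action. A factored model or a sparse coordination graph helps \cite{osband,ding}, but excludes tasks in which success depends on the whole team at once.

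The classical models of coordination failure, including the stag hunt and minimum-effort production, have a different structure: each agent's effort raises the return on the effort of the others \cite{cooper,topkis}. We therefore ask: \emph{Can a risk-seeking objective lead decentralized learners to the global optimum of every such game, at a cost polynomial in the size of the team?}

\paragraph*{Statement of contribution}
We answer this question affirmatively under Assumption~\ref{ass} below. We use a risk measure that keeps each agent's action distribution fixed and is optimistic about their coupling. A shared random shock implements a smoothed version of it, whose stationary points are all nearly globally optimal (Theorem~\ref{thm:pg}). Our main result is a decentralized actor-critic that finds an $\varepsilon$-optimal joint policy in $\tO(n^2m^3SH^{10}/\varepsilon^3)$ episodes (Theorem~\ref{thm:main}). It allows stochastic transitions and interactions of every order, and it needs no simulator or coverage assumption. Theorem~\ref{thm:sqrt} attains the optimal $\sqrt K$ dependence on the number of episodes. To our knowledge, these are the first guarantees of global optimality for this class that are polynomial in $n$. Proposition~\ref{prop:max} shows that the reward class is maximal. Theorem~\ref{thm:lower} shows that the same structure, imposed on the optimal $Q$-function alone, leaves learning exponentially hard.

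Several ingredients are known. The concave extension of a supermodular function is due to Lov\'asz \cite{lovasz}; see \cite{tchen,bach} for its description by couplings. It underlies centralized online and noisy optimization of submodular functions \cite{hazan,ito}, and distributed optimization with communication \cite{jaleel}. Shared latent variables are used for exploration in \cite{maven}. Our critic combines stage-based V-learning \cite{vlearning,mao,zzj} with a monotonicity correction in the spirit of \cite{powell}. The lower bounds use a hidden subset, as in \cite{svitkina}, and a geometrically shrinking signal, as in \cite{weisz}.

\section{Preliminaries}
We first describe the game, the structural assumption and the risk measure.

\subsection{Multi-agent MDPs}
There are $n$ agents, a set $\cS$ of $S$ states, and $H$ steps per episode. Each agent chooses from the ordered set $\{0,\dots,m\}$, so $\cA=\{0,\dots,m\}^n$. The initial state has a fixed distribution. At step $h$, joint action $a$ in state $s$ yields a common random reward in $[0,1]$ with mean $r_h(s,a)$ and a next state drawn from $P_h(\cdot|s,a)$. Write $P_hV(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. The team optimum is given by
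\[
V^*_{H+1}=0,\qquad Q_h^*=r_h+P_hV^*_{h+1},\qquad V^*_h(s)=\max_{a\in\cA}Q^*_h(s,a).
\]
If episode $k$ has states $s_h^k$ and rewards $R_h^k$, the regret is
\[
\Reg(K)=\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^HR_h^k\Big).
\]
A discounted game with restarts reduces to this model by truncating the horizon and taking $r_h=\gamma^{h-1}r$.

Neither $r$ nor $P$ is known. Each agent observes the states, the rewards and its own actions. The agents share a random seed and exchange no messages. The notation $\tO$ hides logarithmic factors.

\subsection{Complementarities}
Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function $f:\cA\to\bR$ is \emph{supermodular} if $f(a\vee a')+f(a\wedge a')\ge f(a)+f(a')$ for all $a,a'$. Equivalently, all mixed second differences in two distinct coordinates are nonnegative. Given a preorder $\preceq$ on $\cS$, a set $G$ is an \emph{upper set} if $s\in G$ and $s\preceq s'$ imply $s'\in G$.

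\begin{assumption}[Complementarities]\label{ass}
There is a preorder on $\cS$ such that, for every $h$ and every upper set $G$, the functions $r_h(s,a)$ and $P_h(G|s,a)$ are supermodular in $a$ and nondecreasing in $s$.
\end{assumption}

Conditions of this type are standard for dynamic games with complementarities \cite{topkis,curtat}. They do not say that higher actions are better. Nor do they give a low-dimensional model, since the supermodular functions form a cone of full dimension $(m+1)^n$. The agents know the preorder, except in Proposition~\ref{prop:unknown}.

A nondecreasing function is a constant plus a nonnegative combination of indicators of upper sets. Hence
\begin{equation}\label{eq:closure}
V\text{ nondecreasing}\ \Longrightarrow\ r_h+P_hV\text{ is supermodular in $a$ and nondecreasing in $s$.}
\end{equation}
By backward induction, each $V_h^*$ is nondecreasing and each $Q_h^*(s,\cdot)$ is supermodular.

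\begin{example}[Joint project]
The state $s\in\{1,\dots,S\}$ measures progress. It moves up one level with probability $q(a)$ and otherwise down one level, truncated at the endpoints. Here $q$ is any supermodular function, for instance $\min_i a_i/m$. The reward is a nondecreasing function of $s$ minus arbitrary individual costs $\sum_i c_i(a_i)$, rescaled to $[0,1]$. Assumption~\ref{ass} holds.
\end{example}

\subsection{Optimistic Value Functions}
In \cite{source}, a baseline policy $\pi$ is evaluated by maximizing over an auxiliary joint policy $\widehat\pi$, subject to a penalty $D(\widehat\pi\|\pi)$. Given individual action distributions $\pi=(\pi_1,\dots,\pi_n)$, let $\Gamma(\pi)$ be the set of distributions on $\cA$ with these marginals. We take $D=0$ on $\Gamma(\pi)$ and $D=+\infty$ elsewhere. The associated convex risk measure is
\[
\sigma(\pi,-f)=\max_{\widehat\pi\in\Gamma(\pi)}\bE_{\widehat\pi}f .
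\]
For a decentralized Markov policy $\pi=(\pi_{h,s})$, the optimistic value $V_h^\pi(s)$ is the largest expected return from $(h,s)$ among joint policies that use a distribution in $\Gamma(\pi_{h',s'})$ at every $(h',s')$. Set $V_{H+1}^\pi=0$ and $Q_h^\pi=r_h+P_hV^\pi_{h+1}$.

\section{Bellman Equation and Policy Gradient Theorem for Shared Optimism}
The optimistic objective has no suboptimal local maxima in any cooperative game. Complementarity is what allows decentralized agents to sample its gradient.

\begin{lemma}[Bellman equation]\label{lem:bellman}
In any cooperative game, $V_h^\pi(s)=\sigma(\pi_{h,s},-Q_h^\pi(s,\cdot))$. Every local maximizer of $\pi\mapsto\sum_{h,s}V_h^\pi(s)$ satisfies $V^\pi=V^*$.
\end{lemma}
\begin{proof}
The recursion is dynamic programming with action sets $\Gamma(\pi_{h,s})$, as in \cite[Lemma 1]{source}. For each $(h,s)$, choose a maximizer $y$ of $Q_h^\pi(s,\cdot)$. Define $\pi'$ by mixing each agent's distribution with the point mass at $y_i$, with weight $\eta>0$. Mixing a coupling of $\pi_{h,s}$ with the point mass at $y$ gives a coupling of $\pi'_{h,s}$. Backward induction therefore gives
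\[
V_h^{\pi'}(s)\ge V_h^\pi(s)+\eta\big(\max_aQ_h^\pi(s,a)-V_h^\pi(s)\big)\ge V_h^\pi(s).
\]
At a local maximum, the bracket must vanish for all $(h,s)$. These are the optimality equations.
\end{proof}

Let $\mathcal C$ be the cone of arrays $x\in\bR^{n\times m}$ with $x_{i1}\ge\dots\ge x_{im}$ for all $i$. For $x\in\mathcal C$, define a joint action $\mathsf a(x)$ by $\mathsf a(x)_i=\#\{l:x_{il}>0\}$. Let $\one$ be the all-ones array, and let $\bot$ and $\top$ be the lowest and highest joint actions. Put $f_\infty(\lambda)=f(\top)$ for $\lambda>0$ and $f_\infty(\lambda)=f(\bot)$ otherwise, and define
\[
\Phi(x)=\int_\bR\big[f(\mathsf a(x+\lambda\one))-f_\infty(\lambda)\big]\,d\lambda .
\]
The next lemma is classical \cite{lovasz,tchen,bach}. We include its short proof.

\begin{lemma}[Optimal coupling]\label{lem:coupling}
If $f$ is supermodular, then $\Phi$ is concave and Lipschitz on $\mathcal C$. If $p_{il}=\pi_i(a_i\ge l)$, then
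\begin{equation}\label{eq:coupling}
\sigma(\pi,-f)=f(\bot)+\Phi(p)=\int_0^1f(\mathsf a(p-u\one))\,du .
\end{equation}
\end{lemma}
\begin{proof}
Take a maximal chain $\bot=z^0<\dots<z^{nm}=\top$. If step $j$ raises agent $i$ from $l-1$ to $l$, put $g_{il}=f(z^j)-f(z^{j-1})$. For $y\in\cA$, the difference $f(y\wedge z^j)-f(y\wedge z^{j-1})$ is zero if $l>y_i$. If $l\le y_i$, it is at most $g_{il}$, by supermodularity applied to $y\wedge z^j$ and $z^{j-1}$. Summing over $j$ gives
\begin{equation}\label{eq:greedy}
f(y)\le f(\bot)+\sum_i\sum_{l\le y_i}g_{il},
\end{equation}
with equality on the chain. Substituting $y=\mathsf a(x+\lambda\one)$, subtracting $f_\infty(\lambda)$ and integrating yields $\Phi(x)\le\langle g,x\rangle$. Equality holds for a chain containing all these actions, and such a chain exists because they increase with $\lambda$. Thus $\Phi$ is a minimum of finitely many linear functions.

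Taking expectations in \eqref{eq:greedy} gives $\sigma(\pi,-f)\le f(\bot)+\Phi(p)$. The second equality in \eqref{eq:coupling} follows from the definition of $\Phi$. For uniform $u$, the action $\mathsf a(p-u\one)$ has marginals $\pi_i$, so the bound is attained.
\end{proof}

The auxiliary policy in \cite{source} need not factor across agents. By \eqref{eq:coupling}, ours does, given one shared random number. However, $\Phi$ has kinks at which no agent can improve alone, and we remove them by smoothing.

Fix $B\ge m$ and a margin $\iota\ge0$. Each agent holds a parameter $\theta_i$ in
\[
\Theta_B=\{\vartheta\in[-B,B]^m:\ \vartheta_l-\vartheta_{l+1}\ge1\text{ for }l<m\}.
\]
A shared \emph{optimism shock} $\lambda$ is drawn uniformly from $[-B-\iota,B+\iota]$. Given $\lambda$, the agents act independently according to the ordered-logit policies
\begin{equation}\label{eq:policy}
\pi^{\theta_i}(a_i\ge l\mid\lambda)=\Lambda(\theta_{il}+\lambda),\qquad \Lambda(z)=1/(1+e^{-z}).
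\end{equation}
Let $J(\theta)=\bE f(a)$, and let $\psi_i=\nabla_{\theta_i}\log\pi^{\theta_i}(a_i|\lambda)$ be agent $i$'s score. For $y\in\cA$, define $\theta^y\in\Theta_B^n$ by $\theta^y_{il}=B-l+1$ if $l\le y_i$ and $\theta^y_{il}=-B+m-l$ otherwise.

\begin{theorem}[Policy gradient and global optimality]\label{thm:pg}
Let $f:\cA\to[0,1]$ be supermodular. Then $\nabla_{\theta_i}J(\theta)=\bE[f(a)\psi_i]$, and for all $\theta\in\Theta_B^n$ and $y\in\cA$,
\begin{equation}\label{eq:domination}
f(y)-J(\theta)\le\sum_{i=1}^n\langle\nabla_{\theta_i}J(\theta),\theta_i^y-\theta_i\rangle+\frac{m+2\iota}{B}+6nm\,e^{-\iota}.
\end{equation}
\end{theorem}
The proof, in Appendix~\ref{app:pg}, compares $J$ with a convolution of $\Phi$.

\begin{rmk}[Interpretation]
Inequality \eqref{eq:domination} bounds the gain from an arbitrary \emph{joint} deviation by a sum of \emph{individual} first-order gains. At a stationary point each of these is nonpositive. The team is then nearly optimal once $\iota\gg\log(nm)$ and $B\gg m+\iota$.
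\end{rmk}

\begin{example}[Stag hunt]
Let $m=1$, $n\ge2$ and $f(a)=\frac12(1-\frac1n\sum_ia_i)+\prod_ia_i$. The all-zero action earns $1/2$ and the all-one action earns $1$. For every $\beta>0$, the former is a strict local maximum of the entropic objective $\beta^{-1}\log\bE_\pi e^{\beta f}$. Taking $\beta$ of order $n$ can offset the small probability of joint success in an exact gradient, as observed for a similar game in \cite{unified}. But $N$ samples from the uniform product policy contain such a success with probability at most $N2^{-n}$. In contrast, \eqref{eq:coupling} equals $\frac12(1-\frac1n\sum_ip_i)+\min_ip_i$. Under its coupling, uniform marginals produce joint success half of the time.
\end{example}

\section{Shared Optimism for Multi-agent Learning}
We first analyze the update at a single state. The objective is allowed to change between rounds, because the critic will change during learning.

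\begin{lemma}[Independent gradient ascent]\label{lem:actor}
Fix $L\ge1$, $\iota\ge\max\{1,\log(nmL)\}$ and $B=\max\{m,(L/n^2)^{1/3}\}$. In round $j\le L$, a supermodular $f_j:\cA\to[0,1]$ is determined by the past. The agents play $a^j$ according to \eqref{eq:policy} and observe $Y_j\in[0,1]$, whose mean given the past, the shock and $a^j$ is $f_j(a^j)$. Starting anywhere in $\Theta_B$, each agent updates
\[
\theta_i^{j+1}=\Proj_{\Theta_B}\big(\theta_i^j+Y_j\psi_i^j/n\big).
\]
For every fixed $y\in\cA$, with probability at least $1-3e^{-\iota}$,
\[
\sum_{j\le t}\big(f_j(y)-Y_j\big)\le50\,\iota\,m\,(nL)^{2/3}\qquad\text{for all }t\le L.
\]
\end{lemma}
\begin{proof}
Put $M=m(nL)^{2/3}$. If $(L/n^2)^{1/3}<m$, then $M>L$ and the claim is trivial. Otherwise $L=n^2B^3$ and $M=mL/B=mn^2B^2$.

We begin with the score. Write $\Lambda_l=\Lambda(\theta_{il}+\lambda)$, $\Lambda'_l=\Lambda_l(1-\Lambda_l)$, $\Lambda_0=1$ and $\Lambda_{m+1}=0$. Then $\psi_{il}$ equals $\Lambda_l'/(\Lambda_l-\Lambda_{l+1})$ if $a_i=l$, equals $-\Lambda'_l/(\Lambda_{l-1}-\Lambda_l)$ if $a_i=l-1$, and is zero otherwise. So each $\psi_i$ has at most two nonzero entries. The identity
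\[
\Lambda(z)-\Lambda(z')=\Lambda(z)(1-\Lambda(z'))(1-e^{z'-z})
\]
and the unit gaps in $\Theta_B$ give $|\psi_{il}|\le(1-e^{-1})^{-1}\le2$. Also $\bE|\psi_{il}|=2\bE\Lambda'_l\le1/B$, since $\Lambda'$ integrates to one and the shock has density at most $1/(2B)$. Hence
\begin{equation}\label{eq:score}
\|\psi\|_1\le4n,\qquad\|\psi\|_2^2\le8n,\qquad\bE\|\psi\|_2^2\le2nm/B .
\end{equation}

Let $J_j$ be the objective for $f_j$ and let $\Delta^j=\theta^y-\theta^j$, so $\|\Delta^j\|_\infty\le2B$. Since projection is nonexpansive, the usual telescoping of $\|\Delta^j\|_2^2$ gives
\[
\sum_{j\le t}\langle Y_j\psi^j,\Delta^j\rangle\le\frac n2\cdot4B^2nm+\sum_{j\le t}Z_j=2M+\sum_{j\le t}Z_j,\qquad Z_j=\frac{\|\psi^j\|_2^2}{2n}.
\]
The last two terms of \eqref{eq:domination} total at most $(m+2\iota+6)/B\le9\iota M/L$. Therefore
\[
\sum_{j\le t}(f_j(y)-Y_j)\le9\iota M+2M+\sum_{j\le t}\big(J_j(\theta^j)-Y_j\big)+\sum_{j\le t}\langle\nabla J_j(\theta^j)-Y_j\psi^j,\Delta^j\rangle+\sum_{j\le t}Z_j .
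\]
We apply Freedman's inequality \cite{freedman} to each sum. It states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ stays below $\sqrt{2v\iota}+b\iota$ with probability at least $1-e^{-\iota}$.

The first sum has $b=1$ and $v\le L\le M^2$, so it is at most $3\iota M$.

For the second, \eqref{eq:score} gives $b\le16nB\le16M$. Given the past and the shock, the scores $\psi_i^j$ are independent and centered. The conditional variance of an increment is thus at most
\[
\bE\langle\psi^j,\Delta^j\rangle^2=\sum_i\bE\langle\psi_i^j,\Delta_i^j\rangle^2\le8B^2\,\bE\|\psi^j\|_2^2\le16nmB .
\]
So $v\le16mn^3B^4\le16M^2$, and this sum is at most $22\iota M$.

Finally, $Z_j\in[0,4]$ has conditional mean at most $m/B$ and conditional variance at most $4m/B$. The third sum is at most $M+\sqrt{8M\iota}+4\iota\le8\iota M$. Adding the bounds proves the lemma.
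\end{proof}

\subsection{Decentralized Learning Algorithm}
To use Lemma~\ref{lem:actor} in a Markov game, we need the \emph{estimated} backup $r_h+P_hV_{h+1}$ to be supermodular. By \eqref{eq:closure}, it suffices to keep the critic nondecreasing. We maintain upper estimates $U_h$ and let $V_h$ be the largest nondecreasing function below $U_h$.

Fix a confidence level $\delta\in(0,1)$ and set
\[
\iota=\log(8nmSHK/\delta),\qquad b(L)=50\,\iota\,mH(nL)^{2/3}.
\]
The visits to each pair $(h,s)$ are divided into stages. To \emph{start a stage of length $L$}, an agent sets $B=\max\{m,(L/n^2)^{1/3}\}$, picks any $\theta_i\in\Theta_B$, and sets a counter $t$ and a sum $\Sigma$ to zero. These variables are stored separately for each $(h,s)$.

\begin{algorithm}[h]
\caption{Actor-critic with shared optimism, as run by agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Set $U_h=V_h=H-h+1$ and $V_{H+1}=0$. Start a stage of length $H$ at every $(h,s)$.
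\For{each episode and each step $h=1,\dots,H$}
\State Observe $s$ and use the variables stored for $(h,s)$.
\State Read a fresh uniform $\lambda\in[-B-\iota,B+\iota]$ from the shared seed.
\State Play $a_i\sim\pi^{\theta_i}(\cdot|\lambda)$. Observe the reward $R$ and next state $s'$. Set $Y=R+V_{h+1}(s')$.
\State \textbf{Actor:} $\theta_i\gets\Proj_{\Theta_B}\big(\theta_i+\frac{Y}{nH}\nabla_{\theta_i}\log\pi^{\theta_i}(a_i|\lambda)\big)$.
\State $t\gets t+1$ and $\Sigma\gets\Sigma+Y$.
\If{$t=L$}
\State \textbf{Critic:} $U_h(s)\gets\min\{U_h(s),(\Sigma+b(L))/L\}$.
\State $V_h(\bar s)\gets\min_{s''\succeq\bar s}U_h(s'')$ for all $\bar s\in\cS$.
\State Start a stage of length $\lfloor(1+1/H)L\rfloor$ at $(h,s)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global optimality with polynomially many samples]\label{thm:main}
Suppose Assumption~\ref{ass} holds and every agent runs Algorithm~\ref{alg}. For a universal constant $C$, with probability at least $1-\delta$,
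\[
\Reg(K)\le C\,\iota^{4/3}\,m\,n^{2/3}S^{1/3}H^{10/3}K^{2/3}.
\]
Consequently, after $\tO(n^2m^3SH^{10}/\varepsilon^3)$ episodes, the agents can output a deterministic decentralized Markov policy whose expected suboptimality is at most $\varepsilon$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{rmk}[Interpretation]
The actor is an ordinary score-function update. All agents hold the same critic, because it depends only on common observations. Each agent stores $O(SHm)$ numbers besides the preorder, and uses $\operatorname{poly}(m,S)$ arithmetic operations per step regardless of $n$. The output policy needs no shared randomness to execute.
\end{rmk}

\begin{rmk}[Private information]
Suppose that at each step a hidden variable $\omega$ and signals $o_1,\dots,o_n$ are drawn, with arbitrary correlation among them, independently of the state and the past. Agent $i$ also observes $o_i$, which takes at most $q$ values. Let rewards and transitions depend on $\omega$ and satisfy Assumption~\ref{ass} for each $\omega$, with one preorder.

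Regard each pair $(i,o)$ as an agent with action $y_{i,o}$, and execute $a_i=y_{i,o_i}$. The map $y\mapsto a$ preserves $\vee$ and $\wedge$, so the averaged game satisfies Assumption~\ref{ass}. Theorem~\ref{thm:main} then holds with $nq$ in place of $n$. Its benchmark is the best decentralized policy, since even a coordinator who knew the entire past would face this same MDP.
\end{rmk}

\subsection{Faster Rates and Unknown State Order}
If each agent uses the seed and the common observations to track all agents' parameters, the rate in $K$ improves. Messages and observed actions are still unnecessary.

\begin{theorem}[Square-root regret]\label{thm:sqrt}
Under Assumption~\ref{ass}, there is such a coordinated algorithm with $\Reg(K)=\tO\big((nm)^{3.5}SH^4\sqrt K\big)$ with probability at least $1-\delta$.
\end{theorem}
The exponent of $K$ is optimal, since two-armed bandits are a special case. With a simulator, which returns a reward and a next state for any requested $(h,s,a)$, the preorder need not be known.

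\begin{prop}[Unknown order]\label{prop:unknown}
Suppose Assumption~\ref{ass} holds for an unknown preorder. Then $\operatorname{poly}(n,m,S,H,1/\varepsilon,1/\delta)$ simulator calls suffice to find an $\varepsilon$-optimal joint policy with probability at least $1-\delta$.
\end{prop}
Both results are proved in Appendix~\ref{app:ext}.

\section{Lower Bounds}
We now ask whether Assumption~\ref{ass} can be relaxed. The bounds below apply to all algorithms, including centralized ones with unlimited computation.

Let $m=1$, let $n$ be even, and let $\tau=1/100$. For a vector $v\in\{\pm1\}^n$ with $\sum_iv_i=0$, which we call balanced, define
\[
u(a)=\frac1n\sum_i(2a_i-1),\qquad x_v(a)=\frac1n\sum_iv_i(2a_i-1).
\]

\begin{lemma}[Hidden direction]\label{lem:hidden}
(i) $|u|+|x_v|\le1$. (ii) If $\phi'$ is $\kappa$-Lipschitz on $[-1,1]$, then $\frac\kappa2u^2+\phi(x_v)$ is supermodular. (iii) For fixed $a$ and uniformly random balanced $v$, $\Pr(x_v(a)>\tau)\le e^{-n\tau^2/4}$.
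\end{lemma}
\begin{proof}
The numbers $u\pm x_v$ are the averages of $2a_i-1$ over the two halves defined by $v$. This gives (i). It also gives (iii), by Hoeffding's inequality for sampling without replacement \cite{hoeffding}. Raising one action changes $u$ by $2/n$ and $x_v$ by $\pm2/n$. A mixed second difference of $\frac\kappa2u^2$ thus equals $4\kappa/n^2$, and that of $\phi(x_v)$ is at least $-4\kappa/n^2$. This gives (ii).
\end{proof}

\subsection{Larger Reward Classes}
\begin{prop}[Maximality]\label{prop:max}
Let $\cF$ be a class of functions of binary variables that contains all supermodular functions and at least one other function. Suppose it is closed under nonnegative linear combinations, renaming variables, adding unused variables and fixing variables. Then finding a $1/10$-optimal action with probability $2/3$ in one-step games with rewards in $\cF$ requires $e^{\Omega(n)}$ samples.
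\end{prop}
\begin{proof}
Some member of $\cF$ has a negative mixed second difference. Fixing its other variables, rescaling and adding an affine function shows that $-a_1a_2\in\cF$. Hence $-u^2\in\cF$. By Lemma~\ref{lem:hidden}(ii), the reward
\[
(x_v-\tau)_+^2=\big[u^2+(x_v-\tau)_+^2\big]-u^2
\]
belongs to $\cF$. Its maximum is $(1-\tau)^2$, and it vanishes unless $x_v>\tau$. For random $v$, comparison with the zero reward and Lemma~\ref{lem:hidden}(iii) show that $N$ queries and one output include an action with $x_v>\tau$ with probability at most $(N+1)e^{-n\tau^2/4}$.
\end{proof}

\subsection{Structure in the Optimal $Q$-function Alone}
Suppose only that every $Q_h^*(s,\cdot)$ is supermodular. With exact access to $r$ and $P$, backward induction and submodular minimization \cite{gls} solve the game with polynomially many queries. Sampling noise changes the answer.

\begin{theorem}[Exponential sample complexity]\label{thm:lower}
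There is $c>0$ with the following property. For every even $n$ and every $H\ge2$, there is a family of games with $m=1$, $S=(2n)^7$ and one common transition kernel, in which every $Q^*_h(s,\cdot)$ is supermodular. Any algorithm that makes at most $N$ simulator calls and, in each of these games, returns a $1/10$-optimal policy with probability at least $2/3$ satisfies
\[
N+1\ge c\,e^{c\min\{n,H\}}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\begin{rmk}[Interpretation]
In the construction, a small difference between the values of next states points toward a hidden joint action. Playing that action creates a larger difference in value one step earlier. Over $H$ steps, a signal too small to measure determines a decision of constant value. Under Assumption~\ref{ass}, the monotone critic prevents this amplification, because every backup that the actors see is exactly supermodular.
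\end{rmk}

\section{Conclusion}
Optimism about the coupling of actions gives decentralized learners a global guarantee at a cost polynomial in the size of the team. It needs one shared random number per step and a monotone critic. The guarantee covers games with complementarities. It does not cover arbitrary cooperative games, such as the gridworld of \cite{source}, and the lower bounds rule out two natural relaxations.

We do not claim that the exponents of $n$, $m$ and $H$ are optimal. It remains open whether agents that keep only their own parameters can achieve $\sqrt K$ regret, and whether the state order can be unknown when no simulator is available.

\appendices
\section{Proof of Theorem \ref{thm:pg}}\label{app:pg}
The gradient formula is the likelihood-ratio identity, applied conditionally on $\lambda$.

Let $\xi_1,\dots,\xi_n$ be independent standard logistic variables, and let $\xi$ be the array with entries $\xi_{il}=\xi_i$. Given $\lambda$, the joint action has the law of $\mathsf a(\theta+\xi+\lambda\one)$. Put $F(x)=\bE f(\mathsf a(x+\xi))$ and $W=B+\iota$. Fubini's theorem gives
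\begin{equation}\label{eq:split}
2WJ(\theta)=\bE\Phi(\theta+\xi)+W\big(f(\top)+f(\bot)\big)-T(\theta),\qquad
T(\theta)=\int_{|\lambda|>W}\big[F(\theta+\lambda\one)-f_\infty(\lambda)\big]d\lambda .
\end{equation}
The first term on the right is concave in $\theta$ by Lemma~\ref{lem:coupling}.

For $\lambda>W$, the action differs from $\top$ with probability at most $ne^{B-\lambda}$. The case $\lambda<-W$ is symmetric, so $|T|\le2ne^{-\iota}$ on $\Theta_B^n$. Moreover,
\[
\partial_{il}F(x)=\Lambda'(x_{il})\,\bE\big[f(l,a_{-i})-f(l-1,a_{-i})\big],
\]
so $|\partial_{il}T|\le\int_{|\lambda|>W}\Lambda'(\theta_{il}+\lambda)\,d\lambda\le2e^{-\iota}$. Applying the tangent inequality to the concave term in \eqref{eq:split}, we obtain
\begin{equation}\label{eq:almost}
J(\theta^y)-J(\theta)-\langle\nabla J(\theta),\theta^y-\theta\rangle\le\frac{4ne^{-\iota}+4Bnm\,e^{-\iota}}{2W}\le4nm\,e^{-\iota}.
\end{equation}

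It remains to compare $J(\theta^y)$ with $f(y)$. If $|\lambda|\le B-m-\iota$, then $\theta^y_{il}+\lambda\ge\iota$ for $l\le y_i$ and $\theta^y_{il}+\lambda\le-\iota$ for $l>y_i$. In that case the action equals $y$ except with probability $2ne^{-\iota}$. The remaining shocks have probability at most $(m+2\iota)/B$. Thus
\[
f(y)-J(\theta^y)\le(m+2\iota)/B+2ne^{-\iota}.
\]
Adding this to \eqref{eq:almost} proves \eqref{eq:domination}.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume $K\ge SH$, since otherwise the claimed bound follows from $\Reg(K)\le KH$. Let $V^k$ be the critic at the start of episode $k$, and define
\[
Y_h^k=R_h^k+V_{h+1}^k(s_{h+1}^k),\qquad
e_h^k=V_h^k(s_h^k)-V_h^*(s_h^k),\qquad
d_h^k=V_h^*(s_h^k)-R_h^k-V_{h+1}^*(s^k_{h+1}).
\]
Then $Y_h^k\in[0,H]$ is the target used by the algorithm, and
\begin{equation}\label{eq:identities}
\Reg(K)=\sum_{k,h}d_h^k,\qquad Y_h^k=V_h^*(s_h^k)-d_h^k+e_{h+1}^k .
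\end{equation}

\emph{Step 1: a good event.}
For each $(h,s)$, fix a maximizer $a^*$ of $Q_h^*(s,\cdot)$. The critic is always nondecreasing. By \eqref{eq:closure}, the function $f^k=(r_h+P_hV^k_{h+1})(s,\cdot)$ is therefore supermodular, and it is determined before the shock at step $h$ is drawn.

Consider a stage of length $L$ at $(h,s)$, and let $I$ be the set of episodes, up to $K$, whose visits belong to it. Every stage that starts has $L\le2HK$, so $\iota\ge\log(nmL)$. Apply Lemma~\ref{lem:actor} to $f^k/H$ along the successive visits, padding an unfinished stage with dummy rounds. With probability at least $1-3e^{-\iota}$,
\begin{equation}\label{eq:good1}
\sum_{k\in I}\big(f^k(a^*)-Y_h^k\big)\le b(L).
\end{equation}
Given the history up to $s_h^k$, the variable $d_h^k$ has nonnegative mean and lies in an interval of length $H$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\iota}$,
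\begin{equation}\label{eq:good2}
\sum_{k\in I}d_h^k\ge-H\sqrt{L\iota}\ge-b(L).
\end{equation}
At most $K$ stages of each pair $(h,s)$ can be visited. By a union bound, both inequalities hold for all stages with probability at least $1-\delta$. We work on this event.

\emph{Step 2: the critic is an upper bound.}
We show by induction over updates that $U_h\ge V_h\ge V_h^*$. This holds initially. If it holds before a stage ends, then $f^k(a^*)\ge V_h^*(s)$ throughout that stage. By \eqref{eq:good1}, $(\Sigma+b(L))/L\ge V_h^*(s)$, so $U_h\ge V_h^*$ is preserved. Since $V_h^*$ is nondecreasing,
\[
V_h(\bar s)=\min_{s''\succeq\bar s}U_h(s'')\ge V_h^*(\bar s).
\]
In particular, $e_h^k\ge0$ for all $h$ and $k$.

\emph{Step 3: total overestimation.}
Let $E_h=\sum_ke_h^k$, so $E_{H+1}=0$. Let $\mathcal B$ be the largest, over $h$, of the sum of $b(L)$ over all visited stages at step $h$. The first stages at step $h$ contribute at most $SH^2$ to $E_h$.

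Any other visit, in episode $k'$, lies in a stage preceded by a completed stage $I$ of some length $L$. By the critic update, \eqref{eq:identities} and \eqref{eq:good2},
\[
e_h^{k'}\le\frac1L\Big(\sum_{k\in I}Y_h^k+b(L)\Big)-V_h^*(s)\le\frac1L\Big(\sum_{k\in I}e_{h+1}^k+2b(L)\Big).
\]
At most $(1+1/H)L$ visits are charged to $I$. Hence
\[
E_h\le SH^2+(1+1/H)(E_{h+1}+2\mathcal B),
\]
and unrolling this recursion gives $E_h\le\exp(1)\,H(SH^2+4\mathcal B)$.

\emph{Step 4: regret.}
By Step 2, \eqref{eq:identities} and \eqref{eq:good1}, every stage, finished or not, satisfies
\[
\sum_{k\in I}d_h^k\le\sum_{k\in I}e_{h+1}^k+b(L).
\]
Summing over stages and steps gives
\begin{equation}\label{eq:reduction}
\Reg(K)\le\sum_h(E_{h+1}+\mathcal B)\le3SH^4+12H^2\mathcal B .
\end{equation}

\emph{Step 5: counting stages.}
For $L\ge H$ we have $\lfloor(1+1/H)L\rfloor\ge(1+\frac1{2H})L$. Thus there are $O(SH\iota)$ stages at each step. Each stage after the first is at most twice as long as its completed predecessor, so their lengths total at most $SH+2K\le3K$. H\"older's inequality gives
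\[
\mathcal B=O\big(\iota\,mH\,n^{2/3}(SH\iota)^{1/3}K^{2/3}\big).
\]
Substituting this into \eqref{eq:reduction} proves the regret bound.

\emph{Step 6: the output policy.}
Take $\delta=\varepsilon/(2H)$, and use the seed to choose $k$ uniformly from $\{1,\dots,K\}$. At the start of episode $k$, the agents draw a fresh shock and fresh actions for every $(h,s)$. Each agent records its own actions as a table. A trajectory visits each step once, so the expected value of this deterministic policy equals the expected return of episode $k$. Its expected suboptimality is therefore $\bE\Reg(K)/K$, which is at most $\varepsilon$ for the stated $K$.\hfill$\square$

\section{Proofs of Theorem \ref{thm:sqrt} and Proposition \ref{prop:unknown}}\label{app:ext}
\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
We use the following special case of the main result of \cite{fokkema}. Let an unknown convex loss on a convex body in $\bR^d$ take values in $[0,1]$ and be observed with bounded, conditionally centered noise. For any horizon $T$, there is a bandit algorithm whose regret is at most $d^{3.5}\sqrt T\operatorname{polylog}(T,d,1/\delta')$ with probability at least $1-\delta'$. For a fixed loss, regret is nondecreasing in time. Doubling the horizon therefore gives a bound of the same form at all times.

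Replace the actor at $(h,s)$ by this algorithm on $\mathcal C\cap[0,1]^{n\times m}$. When it requests $p$, draw a shared uniform $u\in[0,1]$, play $\mathsf a(p-u\one)$, and return the loss $1-Y/H$. Restart it at each new stage and whenever $V_{h+1}$ changes. Between restarts, \eqref{eq:closure} and Lemma~\ref{lem:coupling} show that the expected loss is a fixed convex function of $p$. At the tail probabilities of the point mass on $a^*$, it equals $1-f^k(a^*)/H$. All agents can run identical copies from the seed and their common observations.

By Step 5 above, $V_{h+1}$ changes $O(SH\iota)$ times. Sum the regret over the resulting pieces of a stage by Cauchy--Schwarz, and pass to realized targets by Azuma--Hoeffding. After a union bound over runs and stages, \eqref{eq:good1} and \eqref{eq:good2} hold with the new bonus
\[
b(L)=\tO\big((nm)^{3.5}H\sqrt{SHL}\big).
\]
Steps 2--4 use only these two inequalities, so \eqref{eq:reduction} remains valid. For $K\ge SH$, Step 5 gives $\mathcal B=\tO((nm)^{3.5}SH^2\sqrt K)$. For $K<SH$, the bound $\Reg(K)\le KH$ suffices.
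\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unknown}]
We use randomly shifted rounding, as in replicable estimation \cite{ilps}. Let $\kappa=\varepsilon/(2H)$ and $\alpha=\kappa\delta/(4SH)$. For each $h$, take a grid of spacing $\kappa$ with an independent uniform shift. Set $W_{H+1}=0$ and
\[
\overline W_h(s)=\max_a(r_h+P_hW_{h+1})(s,a).
\]
Define $W_h$ by rounding $\overline W_h$ down to the grid and then taking the positive part. Rounding is monotone, so \eqref{eq:closure} shows that each $W_h$ is nondecreasing in the unknown preorder. All these backups are therefore supermodular. Also $\overline W_h-\kappa\le W_h\le\overline W_h$, so $W_1\ge V_1^*-H\kappa$.

The values $\overline W_h$ do not depend on the shift at step $h$. With probability at least $1-2SH\alpha/\kappa=1-\delta/2$, none of them lies within $\alpha$ of its grid.

Suppose $W_{h+1}$ has been computed exactly. For each $s$, run Lemma~\ref{lem:actor} on $f/H$, where $f=(r_h+P_hW_{h+1})(s,\cdot)$, for $L=\tO(n^2m^3H^3/\alpha^3)$ rounds. With probability at least $1-\delta/(2SH)$, the average unscaled target is at least $\overline W_h(s)-\alpha/2$ and, by Azuma--Hoeffding, within $\alpha/2$ of $\frac1L\sum_jf(a^j)\le\overline W_h(s)$. Rounding this average recovers $W_h(s)$ exactly, so the induction continues.

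At $(h,s)$, let the output policy choose uniformly among $a^1,\dots,a^L$. Its expected backup is at least $W_h(s)-\alpha$. Its value is thus at least $W_1-H\alpha\ge V_1^*-\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Step 1: two supermodular functions.}
Let $\phi(x)$ be the expected majority of seven independent signs, each with mean $x$. Differentiating the binomial tail gives
\[
\phi(0)=0,\qquad\phi'(x)=\tfrac{35}{16}(1-x^2)^3,\qquad|\phi''(x)|=\tfrac{105}{8}|x|(1-x^2)^2\le5 .
\]
Define $\chi=\phi$ on $[-1,\tau]$ and
\[
\chi(x)=\phi(\tau)+\phi'(\tau)(x-\tau)+\tfrac52(x-\tau)^2\qquad\text{for }x>\tau .
\]
Then $\chi'$ is $5$-Lipschitz and $0\le\chi-\phi\le5$. By Lemma~\ref{lem:hidden}(ii), both
\[
F_{v,-1}=\tfrac52(u^2-1)+\phi(x_v)\qquad\text{and}\qquad F_{v,+1}=\tfrac52(u^2-1)+\chi(x_v)
\]
are supermodular.

Lemma~\ref{lem:hidden}(i) gives $u^2-1\le-|x_v|$, while $\phi(x)\le\frac{35}{16}|x|$. Hence $\max F_{v,-1}=0$, attained at $\bot$. At the action with $x_v=1$ and $u=0$, the inequality $\phi(\tau)\ge\tau\phi'(\tau)$ gives
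\[
F_{v,+1}\ge\phi'(\tau)-5\tau>2.1 .
\]
Write $\max F_{v,+1}=2g$. Then $g>1.05$, and by symmetry $g$ does not depend on the balanced vector $v$.

\emph{Step 2: the games.}
The state space is $(\{1,\dots,n\}\times\{0,1\})^7$, with an arbitrary fixed initial state. From any state, action $a$ leads to $((i_1,a_{i_1}),\dots,(i_7,a_{i_7}))$, where $i_1,\dots,i_7$ are independent uniform agents.

A game is specified by balanced vectors $v^1,\dots,v^{H-1}$. They define hidden labels $\ell_1\equiv1$ and
\[
\ell_{h+1}\big((i_1,y_1),\dots,(i_7,y_7)\big)=\operatorname{sign}\sum_{j=1}^7v^h_{i_j}(2y_j-1).
\]
Thus $P_h\ell_{h+1}(s,a)=\phi(x_{v^h}(a))$. Put $\epsilon_h=g^{2-h}/10$. For $h<H$, the reward is deterministic:
\begin{equation}\label{eq:hard}
r_h(s,a)=\tfrac12+\epsilon_{h+1}\Big[\tfrac52\big(u(a)^2-1\big)+\one\{\ell_h(s)=1\}\,(\chi-\phi)\big(x_{v^h}(a)\big)\Big].
\end{equation}
It lies in $[0,1]$ because $\epsilon_{h+1}\le1/10$. At step $H$, the reward is Bernoulli with mean $\frac12+\epsilon_H\ell_H(s)$.

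We claim that $V_h^*=C_h+\epsilon_h\ell_h$ for constants $C_h$. This holds at $h=H$, where $Q_H^*$ does not depend on the action. If it holds at $h+1$, then
\[
Q_h^*(s,\cdot)=\tfrac12+C_{h+1}+\epsilon_{h+1}F_{v^h,\ell_h(s)} .
\]
The maximum of this function is $\frac12+C_{h+1}+\epsilon_{h+1}g(1+\ell_h(s))$. Since $g\epsilon_{h+1}=\epsilon_h$, the claim follows. The same formula shows that every $Q_h^*(s,\cdot)$ is supermodular.

At step $1$, an action with $x_{v^1}(a)\le\tau$ has $F_{v^1,+1}(a)=F_{v^1,-1}(a)\le0$. It therefore loses at least $2g\epsilon_2>1/5$. A $1/10$-optimal policy must choose a first action with $x_{v^1}>\tau$ with probability at least $1/2$.

\emph{Step 3: indistinguishability.}
Draw the $v^h$ independently and uniformly. Run the algorithm, and then sample a first action from its output policy. Let $\mathcal E$ be the event that this action has $x_{v^1}>\tau$, or that some call $(h,s,a)$ with $h<H$ has $x_{v^h}(a)>\tau$. Step 2 gives $\Pr(\mathcal E)\ge1/3$.

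Delete the indicator term from \eqref{eq:hard}. This changes no observation before $\mathcal E$ occurs, so $\Pr(\mathcal E)$ is unchanged. Next replace all mean rewards at step $H$ by $1/2$. The relative entropy of a Bernoulli variable with mean $\frac12\pm\epsilon_H$ with respect to a fair one is at most $4\epsilon_H^2$. By the chain rule and Pinsker's inequality, $\Pr(\mathcal E)$ changes by at most $\epsilon_H\sqrt{2N}$.

In the resulting game, all calls and the output are independent of the $v^h$. Lemma~\ref{lem:hidden}(iii) and a union bound now give
\[
\tfrac13\le(N+1)e^{-n\tau^2/4}+\epsilon_H\sqrt{2N}.
\]
One of the two terms is at least $1/6$. Hence either $N+1\ge\frac16e^{n\tau^2/4}$, or $N\ge1/(72\epsilon_H^2)\ge1.05^{\,2(H-2)}$. This proves the theorem.\hfill$\square$

\end{document}
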